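# Testing Lipschitz Functions with Values in Trees and with Dependent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A function from $\{0,1\}^d$ to a metric space is *Lipschitz* if changing one input bit moves its value by at most 1. Jha and Raskhodnikova gave the first tester for this property, for functions with values in $\delta\mathbb Z$ under the uniform distribution. Later work reached $O(d/\epsilon)$ queries for real-valued functions under product distributions. We show that this bound needs neither real values nor independent bits.

Our tester handles functions with values in any tree, either continuous or discrete with equal edge lengths. It works under every unknown, fully supported distribution with Dobrushin influence at most $\alpha<1$, and uses $O(d/((1-\alpha)\epsilon))$ samples and queries. For trees, this improves on the $O(d^2/\epsilon)$ bound that follows from known results for the uniform distribution. We also obtain an $O(d^2/\epsilon)$-query tester, under the uniform distribution, for functions into any connected graph of girth at least 5.

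Finally, we determine how much dependence can be tolerated. Consider unknown distributions with influence at most $1+\gamma$, where $0\le\gamma\le1$, in which every bit has conditional probabilities in $[1/5,4/5]$. For tree ranges, $2^{O(\gamma d)}d\log(2d)/\epsilon$ samples and queries suffice. For range $\mathbb Z$ and $\epsilon=1/3$, every tester needs $2^{\Omega(\gamma d)}$ of them once $\gamma d$ exceeds a constant. In this setting, polynomial testing is therefore possible exactly when $\gamma=O((\log d)/d)$.

## 1 Introduction

Let $\mathcal H_d$ be the hypercube $\{0,1\}^d$ with Hamming distance $|x-y|$, and let $(R,d_R)$ be a metric space. A function $f:\mathcal H_d\to R$ is *Lipschitz* if $d_R(f(x),f(y))\le|x-y|$ for all $x,y$. It is *$\epsilon$-far* from Lipschitz under a distribution $\mu$ if it differs from every Lipschitz function into $R$ on a set of measure at least $\epsilon$. A *tester* must tell these two cases apart after seeing few values of $f$.

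Jha and Raskhodnikova [14] introduced this problem, motivated by program robustness and differential privacy. Their main theorem is a tester for functions $f:\mathcal H_d\to\delta\mathbb Z$ under the uniform distribution. It makes $O(d\cdot\min\{d,r\}/(\delta\epsilon))$ queries, where $r$ is the diameter of the image of $f$. Their tester for the line accepts many more ranges, including all graph metrics. We extend the hypercube theorem to ranges that branch and to inputs whose bits depend on each other.

**Previous work on Lipschitz testing.** Chakrabarty and Seshadhri [5] improved the bound of [14] to $O(d/\epsilon)$ for all real-valued functions. Hypergrids were treated in [2, 5], and product distributions were first considered in [8]. Chakrabarty, Dixit, Jha and Seshadhri [4] proved the $O(d/\epsilon)$ bound for real-valued functions under every product distribution, known or unknown. This is the closest result to ours. Its proof reduces to the uniform distribution by stretching each coordinate separately, which requires independence. For arbitrary unknown distributions, Lange, Linder, Raskhodnikova and Vasilyan [15] proved a lower bound of $2^{\Omega(d)}$.

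For tree-valued functions, the best bound we can extract from the literature is $O(d^2/\epsilon)$ under product distributions. A tree with $L$ leaves embeds isometrically in $\ell_\infty^{O(\log L)}$ [17], the image of $f$ spans a tree with at most $2^d$ leaves, and [4] applies to each coordinate of the embedding.

Chen, Chen and Zhang [6] recently proved isoperimetric inequalities under Dobrushin's condition. Those inequalities bound the variance of a Boolean function, whereas we need to bound the distance to the Lipschitz property.

### 1.1 Our Results and Techniques

A *tree range* is a metric space obtained from a finite or infinite tree in one of two ways. In the *continuous* case, the edges have arbitrary positive lengths and are filled in as segments. In the *discrete* case, the space consists of the vertices, and all edges have the same length $\delta\in(0,1]$. The infinite path gives $\mathbb R$ and $\delta\mathbb Z$, respectively.

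Distributions have full support unless we say otherwise. Let $x^i$ denote $x$ with bit $i$ flipped, and define
$$p_j(x)=\Pr_{X\sim\mu}[X_j=1\mid X_i=x_i\text{ for all }i\ne j].$$

**Definition 1.1 (Influence and balance).** The *influence* of $\mu$ is $\max_{x,i}\sum_j|p_j(x)-p_j(x^i)|$. The distribution is *$\beta$-balanced* if $p_j(x)\in[\beta,1-\beta]$ for all $j$ and $x$.

Product distributions have influence 0. Influence below 1 is a form of Dobrushin's condition [9]. It allows interactions of any order, and each bit may depend on all the others.

**Testing functions into trees and graphs.** Our main result is proved in Section 3.1. The tester sees $\mu$ only through samples.

**Theorem 1.1 (Lipschitz tester for tree ranges).** *Let $R$ be a tree range and $\alpha\in[0,1)$. Under distributions with influence at most $\alpha$, the Lipschitz property of functions $f:\mathcal H_d\to R$ has a nonadaptive tester with one-sided error that uses $O\big(\frac{d}{(1-\alpha)\epsilon}\big)$ samples and queries. The hidden constant is absolute.*

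For fixed $\alpha$, the dependence on $d$ is optimal, by the $\Omega(d)$ lower bound of [14, Theorem 1.3] for range $\mathbb Z$.

Because the bound does not depend on the tree, it applies to the universal cover of a graph. In Section 3.2, we use this to handle ranges with cycles.

**Corollary 1.2.** *Let $R$ be a connected simple graph with no cycles of length 3 or 4, equipped with the shortest path metric. Under the uniform distribution, the Lipschitz property of functions $f:\mathcal H_d\to R$ has a nonadaptive tester with one-sided error that makes $O(d^2/\epsilon)$ queries.*

**Testing at and above influence 1.** For balanced distributions, the same test remains efficient slightly beyond Dobrushin's condition.

**Theorem 1.3.** *Let $R$ be a tree range, $\gamma\ge0$ and $\beta\in(0,1/2]$. Under $\beta$-balanced distributions with influence at most $1+\gamma$, the Lipschitz property of functions $f:\mathcal H_d\to R$ has a nonadaptive tester with one-sided error that uses*
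$$O\Big(e^{\gamma d/(2\beta)}\cdot\frac{d\log(2d)}{\beta\epsilon}\Big)$$
*samples and queries.*

In Section 4, we show that the exponential factor is necessary when the distribution is unknown.

**Theorem 1.4.** *There are constants $c,C>0$ such that the following holds whenever $C/d\le\gamma\le1$. Suppose a tester for the Lipschitz property of functions $f:\mathcal H_d\to\mathbb Z$, with $\epsilon=1/3$, works under every unknown $1/5$-balanced distribution with influence at most $1+\gamma$. Then it uses at least $2^{c\gamma d}$ samples and queries in total, even if it is adaptive and has two-sided error.*

For this class of distributions, the two theorems show that the complexity is polynomial in $d$ if and only if $\gamma=O((\log d)/d)$.

**Techniques.** Like the testers of [14, 5], ours checks random edges. The analysis in [14] repairs one dimension at a time, and those in [4, 5] follow alternating paths in a matching. We instead repair all dimensions at once by minimizing an energy. The energy charges a function for its squared violation scores and, at a very small rate, for its distance from $f$. We perturb the minimizer in two ways. One perturbation shows that it is almost Lipschitz. The other shows that it rarely differs from $f$, unless $f$ violates many edges.

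Several ingredients come from analysis. Evans and Gangbo [10] replaced a Lipschitz constraint by a nonlinear energy and bounded the resulting multiplier with a maximum principle. Li and Münch [16] proved gradient estimates for nonlinear Laplacians on graphs under curvature assumptions. Maximizing over pairs of points against a concave modulus is a standard device (see [1]). Our comparison of the two points follows path coupling [3], and a related estimate at zero curvature appears in [18]. What we add is a version of these estimates for tree-valued maps with an $L_1$ charge, and its conversion into a bound on Hamming distance.

The lower bound uses pairs of hidden anchor points, as in [13, 15]. The new step is to place such an instance inside a distribution whose influence barely exceeds 1.

### 1.2 Applications

The application to program analysis in [14] treats a program as a black box and checks that its output is insensitive to small input changes. Theorem 1.1 allows the output to be a node of a taxonomy, a path in a file system, or a string under the distance that counts insertions and deletions at its end. It also allows errors to be weighted by a distribution of inputs with weakly correlated bits. Corollary 1.2 covers cyclic outputs, such as the hour of the day, for uniform inputs.

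## 2 Preliminaries

**Property testing.** A tester for a class of distributions receives $d$, $\epsilon$, query access to $f$, and independent samples from an unknown $\mu$ in the class. With probability at least $2/3$, it must accept if $f$ is Lipschitz and reject if $f$ is $\epsilon$-far from Lipschitz under $\mu$. It has *one-sided error* if it never rejects a Lipschitz function. It is *nonadaptive* if it chooses all queries before seeing any value of $f$.

**Violations.** Write $t_+=\max\{t,0\}$. A pair $\{x,y\}$ is *violated* by $f$ if $d_R(f(x),f(y))>|x-y|$. A function is Lipschitz exactly when it violates no edge. Following [14], the *violation score* of an edge $e=\{x,y\}$ is
$$\mathrm{vs}_f(e)=(d_R(f(x),f(y))-1)_+.$$

For a discrete tree range, changing the edge length from $\delta$ to $1/\lfloor1/\delta\rfloor$ does not change which hypercube edges a function violates. So, as in [14], we assume that $1/\delta$ is an integer.

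**Facts about trees.** The first fact is standard.

**Fact 2.1.** *Let $R$ be a tree range. If $C\subseteq\{0,1\}^d$ meets every pair violated by $f:\mathcal H_d\to R$, then some Lipschitz function into $R$ agrees with $f$ outside $C$.*

*Proof.* Erase the values on $C$ and reassign them one at a time. To assign $x$, consider the balls of radius $|x-y|$ around the values at the currently assigned points $y$. These balls are subtrees. They intersect pairwise, because no assigned pair is violated and, in the discrete case, the radii are multiples of $\delta$. Finitely many pairwise intersecting subtrees have a common point. Assigning this point to $x$ creates no violation. □

Let $T$ be a continuous tree and let $a\ne b$ be points of $T$. The *signed distance* $s_{ab}(z)$ equals $d_T(a,z)$ if the paths from $a$ to $z$ and from $a$ to $b$ share an initial segment of positive length. Otherwise it equals $-d_T(a,z)$.

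**Fact 2.2.** *For all $z,z'\in T$, we have $d_T(z,z')\ge d_T(a,b)-s_{ab}(z)-s_{ba}(z')$.*

*Proof.* First, $d_T(z,b)\ge d_T(a,b)-s_{ab}(z)$. This is the triangle inequality if $s_{ab}(z)\ge0$, and an equality otherwise. If $s_{ba}(z')\ge0$, the fact now follows from $d_T(z,z')\ge d_T(z,b)-d_T(b,z')$. The case $s_{ab}(z)\ge0$ is symmetric. If both signed distances are negative, the path from $z$ to $z'$ passes through $a$ and then $b$, and equality holds. □

**Edge weights.** Let $q_j(x)=\mu(x^j)/(\mu(x)+\mu(x^j))$. It equals $p_j(x)$ if $x_j=0$, and $1-p_j(x)$ if $x_j=1$. The *weight* of the edge $e=\{x,x^j\}$ is
$$c(e)=\mu(x)q_j(x)=\frac{\mu(x)\mu(x^j)}{\mu(x)+\mu(x^j)}\le\frac{\mu(x)+\mu(x^j)}4. \tag{1}$$

## 3 Property Testers

### 3.1 Trees: Testing if a tree-valued function is Lipschitz

Theorems 1.1 and 1.3 both follow from the next lemma, which is proved in Section 3.1.1.

**Lemma 3.1 (Main).** *Let $\mu$ be $\beta$-balanced, where $\beta\ge0$, and have influence at most $\alpha$. Suppose that $w_1\ge\dots\ge w_{d+1}\ge0$ satisfy*
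$$2\beta(w_\ell-w_{\ell+1})+(1-\alpha)w_{\ell+1}\ge\frac2\ell\qquad\text{for }\ell=1,\dots,d. \tag{2}$$
*If a function $f$ into a tree range is $\epsilon$-far from Lipschitz under $\mu$, then the edges violated by $f$ have total weight at least $\epsilon/(2w_1)$.*

*Proof of Theorems 1.1 and 1.3.* Given a solution of (2), run the following test.

> EDGE-TEST$(f,d,\epsilon,w_1)$
> 1. Repeat $\lceil w_1d/\epsilon\rceil$ times: draw $x\sim\mu$ and a uniform $j\in\{1,\dots,d\}$, and query $f(x)$ and $f(x^j)$.
> 2. Reject if one of the edges $\{x,x^j\}$ is violated. Otherwise, accept.

The test never rejects a Lipschitz function. One round selects the edge $\{x,y\}$ with probability $(\mu(x)+\mu(y))/d$. If $f$ is $\epsilon$-far, then by (1) and Lemma 3.1 each round finds a violation with probability at least $2\epsilon/(w_1d)$. So the test accepts with probability at most $e^{-2}$.

For Theorem 1.1, take $\beta=0$ and $w_\ell=2/(1-\alpha)$ for all $\ell$.

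For Theorem 1.3, take $\alpha=1+\gamma$, $w_{d+1}=0$ and $w_\ell=(1+\frac\gamma{2\beta})w_{\ell+1}+\frac1{\beta\ell}$. Then (2) holds with equality, and
$$w_1=\frac1\beta\sum_{\ell=1}^d\frac1\ell\Big(1+\frac\gamma{2\beta}\Big)^{\ell-1}\le e^{\gamma d/(2\beta)}\cdot\frac{1+\ln d}\beta.\qquad\square$$

**Remark 3.1.** By Fact 2.1, the distance of $f$ to the Lipschitz property is the least measure of a set meeting all violated pairs. It is therefore continuous in $\mu$, as is the rejection probability. Hence Theorem 1.1 extends to limits of distributions with influence at most $\alpha$, including product distributions without full support.

#### 3.1.1 Repairing a function by minimizing energy

Fix $f$, $\mu$ and $w_1,\dots,w_{d+1}$ as in Lemma 3.1. Let $T$ be the subtree spanned by the image of $f$, with its edges filled in if the range is discrete.

**Definition 3.1 (Energy).** For $\eta>0$, the *energy* of $u:\mathcal H_d\to T$ is
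$$E_\eta(u)=\frac12\sum_e c(e)\,\mathrm{vs}_u(e)^2+\eta\sum_x\mu(x)\,d_T(u(x),f(x)),$$
where $e$ ranges over the edges of $\mathcal H_d$.

Since $T$ is compact, $E_\eta$ has a minimizer. The following lemma is proved in Section 3.1.2.

**Lemma 3.2.** *If $u$ minimizes $E_\eta$, then $\mathrm{vs}_u(e)\le\eta w_1$ for every edge $e$.*

*Proof of Lemma 3.1.* Choose $\eta>0$ so small that every pair violated by $f$ satisfies
$$d_T(f(x),f(y))>(1+\eta w_1)|x-y|.$$
Let $u$ minimize $E_\eta$, and let $C=\{x:u(x)\ne f(x)\}$. Lemma 3.2 gives $d_T(u(x),u(y))\le(1+\eta w_1)|x-y|$ for all $x,y$. So $C$ meets every pair violated by $f$, and $\mu(C)\ge\epsilon$ by Fact 2.1.

For all $x\in C$ simultaneously, move $u(x)$ a distance $t$ toward $f(x)$. We bound the right derivative of the energy at $t=0$.

The second sum in $E_\eta$ contributes $-\eta\mu(C)$. An edge with $\mathrm{vs}_u(e)=0$ contributes 0, since its term is $O(t^2)$.

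Now let $e=\{x,y\}$ have $\mathrm{vs}_u(e)>0$. Put $a=u(x)$ and $b=u(y)$, so $d_T(a,b)>1$. The distance between the values at $x$ and $y$ changes at rate
$$r_e=-\operatorname{sgn}s_{ab}(f(x))-\operatorname{sgn}s_{ba}(f(y))\le2,$$
where $\operatorname{sgn}0=0$. The edge contributes $c(e)\,\mathrm{vs}_u(e)\,r_e$. If $r_e>0$, then neither signed distance is positive, and Fact 2.2 gives $d_T(f(x),f(y))\ge d_T(a,b)>1$. Thus only edges violated by $f$ can contribute positively. By Lemma 3.2, each of them contributes at most $2\eta w_1c(e)$.

The derivative is nonnegative because $u$ is a minimizer. Therefore
$$\eta\epsilon\le\eta\mu(C)\le2\eta w_1\sum_{e\text{ violated by }f}c(e).\qquad\square$$

#### 3.1.2 Analyzing the violation scores of a minimizer

We take the pair of points whose values are too far apart by the largest margin. We show that moving one of the two values toward the other would lower the energy.

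*Proof of Lemma 3.2.* Let $\psi(s)=\operatorname{sgn}(s)(|s|-1)_+$. This function is odd and nondecreasing.

Fix a point $x$, let $a=u(x)$, and let $b\ne a$ be a point of $T$. Move the single value $u(x)$ toward $b$ at unit speed. The energy term of the edge $\{x,x^j\}$ has right derivative $-\mu(x)q_j(x)\,\psi(s_{ab}(u(x^j)))$. The second sum in $E_\eta$ has right derivative at most $\eta\mu(x)$. Since $u$ is a minimizer and $\mu(x)>0$,
$$\sum_jq_j(x)\,\psi\big(s_{ab}(u(x^j))\big)\le\eta. \tag{3}$$

Fix any $\eta'>\eta$ and define
$$\Phi(x,y)=d_T(u(x),u(y))-\sum_{i=1}^{|x-y|}(1+\eta'w_i).$$
We show that $\Phi\le0$ everywhere. Applying this to edges and letting $\eta'$ decrease to $\eta$ proves the lemma.

Suppose that $\Phi$ has a positive maximum, attained at $(x,y)$. Let $D=\{j:x_j\ne y_j\}$, $\ell=|D|$, $a=u(x)$ and $b=u(y)$. Then $\ell\ge1$ and $a\ne b$. Set
$$s_j=s_{ab}(u(x^j)),\qquad t_j=s_{ba}(u(y^j)),\qquad F_j=q_j(x)\psi(s_j)+q_j(y)\psi(t_j).$$
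Applying (3) at $x$ and at $y$ gives
$$\sum_jF_j\le2\eta. \tag{4}$$
Fact 2.2 gives
$$\begin{aligned}
d_T(u(x^j),u(y))&\ge d_T(a,b)-s_j,\\
d_T(u(x),u(y^j))&\ge d_T(a,b)-t_j,\\
d_T(u(x^j),u(y^j))&\ge d_T(a,b)-s_j-t_j.
\end{aligned}\tag{5}$$
We bound each $F_j$ from below using (5) and the maximality of $\Phi(x,y)$.

*Case 1: $j\in D$.* The pairs $(x^j,y)$ and $(x,y^j)$ are at distance $\ell-1$. Hence $s_j,t_j\ge1+\eta'w_\ell$, and
$$F_j\ge(q_j(x)+q_j(y))\,\eta'w_\ell.$$

*Case 2: $j\notin D$.* The pairs $(x^j,y)$ and $(x,y^j)$ are at distance $\ell+1$. Hence $s_j,t_j\ge-1-\eta'w_{\ell+1}$, so both $\psi(s_j)$ and $\psi(t_j)$ are at least $-\eta'w_{\ell+1}$. The pair $(x^j,y^j)$ is at distance $\ell$. Hence $s_j+t_j\ge0$, so $\psi(s_j)+\psi(t_j)\ge0$. If $q_j(x)\ge q_j(y)$, write
$$F_j=q_j(y)\big(\psi(s_j)+\psi(t_j)\big)+\big(q_j(x)-q_j(y)\big)\psi(s_j),$$
and otherwise exchange the roles of $x$ and $y$. Since $x_j=y_j$, we have $|q_j(x)-q_j(y)|=|p_j(x)-p_j(y)|$. Therefore
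$$F_j\ge-|p_j(x)-p_j(y)|\,\eta'w_{\ell+1}.$$

To add up these bounds, let
$$A=\sum_{j\in D}(q_j(x)+q_j(y)),\qquad B=\sum_{j\notin D}|p_j(x)-p_j(y)|.$$
Balance gives $A\ge2\beta\ell$. For $j\in D$, we also have $q_j(x)+q_j(y)\ge1-|p_j(x)-p_j(y)|$. Applying the influence bound along a shortest path from $x$ to $y$, we get
$$A-B\ge\ell-\sum_j|p_j(x)-p_j(y)|\ge(1-\alpha)\ell.$$
Consequently, by (2),
$$\sum_jF_j\ge\eta'(Aw_\ell-Bw_{\ell+1})=\eta'\big[A(w_\ell-w_{\ell+1})+(A-B)w_{\ell+1}\big]\ge2\eta'.$$
This contradicts (4). □

### 3.2 Graphs of girth at least 5: Lifting to a tree

In this section, $\mu$ is uniform and $V(f)$ is the number of edges violated by $f$. Every edge has weight $2^{-d-1}$, and we may take $w_1=2$. So Lemma 3.1 says that an $\epsilon$-far function into a tree range violates at least $\epsilon2^{d-1}$ edges.

A *labeling* by a group $\Gamma$ assigns an element $g_{xy}\in\Gamma$ to each ordered edge of $\mathcal H_d$, with $g_{yx}=g_{xy}^{-1}$. A square (4-cycle) of $\mathcal H_d$ is *bad* if the product of the labels around it is not the identity.

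*Proof of Corollary 1.2.* Let $\pi:T\to R$ be the universal covering map, where $T$ is a tree with unit edges. Its group $\Gamma$ of deck transformations acts on $T$ by isometries, and acts freely and transitively on each fiber of $\pi$. For each $x$, choose $\hat f(x)\in\pi^{-1}(f(x))$.

If $f$ does not violate the edge $\{x,y\}$, then exactly one point of $\pi^{-1}(f(y))$ is within distance 1 of $\hat f(x)$. Write this point as $g_{xy}\hat f(y)$. On violated edges, set $g_{xy}=1$. This defines a labeling.

Consider a square $x,y,z,v$ with no violated edge. Its image is a closed walk, possibly with pauses, on at most four vertices of $R$. These vertices span no cycle, so the lift of the walk starting at $\hat f(x)$ is closed. That lift ends at $g_{xy}g_{yz}g_{zv}g_{vx}\hat f(x)$, so the square is not bad. Each edge lies in $d-1$ squares, and hence at most $(d-1)V(f)$ squares are bad.

By Claim 3.3 below, there are elements $h_x\in\Gamma$ such that $g_{xy}=h_x^{-1}h_y$ on all but $(d-1)V(f)$ edges. Define $\tilde f(x)=h_x\hat f(x)$. If an edge satisfies this equation and is not violated by $f$, then
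$$d_T(\tilde f(x),\tilde f(y))=d_T(\hat f(x),g_{xy}\hat f(y))\le1.$$
Thus $V(\tilde f)\le d\cdot V(f)$.

Suppose $f$ is $\epsilon$-far from Lipschitz. Since $\pi\circ\tilde f=f$ and $\pi$ does not increase distances, $\tilde f$ is also $\epsilon$-far. So $V(f)\ge\epsilon2^{d-1}/d$, which is an $\epsilon/d^2$ fraction of all edges. Checking $\lceil2d^2/\epsilon\rceil$ uniformly random edges gives the tester. □

The claim we used is a form of Gromov's filling inequality for the cube [11], with labels in an arbitrary group. The connection between such inequalities and coverings is developed in [7].

**Claim 3.3.** *If a labeling has $S$ bad squares, then there are elements $h_x\in\Gamma$ such that $h_xg_{xy}h_y^{-1}=1$ on all but at most $S$ edges.*

*Proof.* Replacing each $g_{xy}$ by $h_xg_{xy}h_y^{-1}$ conjugates the product around every square, so it preserves the set of bad squares. We use induction on $d$, the case $d=1$ being immediate.

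The edges along dimension $d$ form a matching, so one such replacement makes all their labels 1. A square that uses dimension $d$ is then bad exactly when its other two edges, oriented in parallel, have different labels. Let $S'$ be the number of these bad squares. Let $S_0$ and $S_1$ be the numbers of bad squares in the halves $x_d=0$ and $x_d=1$, and assume by symmetry that $S_0\le S_1$.

Apply the induction hypothesis to the first half, and use the same elements $h_x$ in both halves. The labels along dimension $d$ remain 1. At most $S_0$ labels in the first half and at most $S_0+S'$ in the second half differ from 1. Finally, $2S_0+S'\le S$. □

## 4 Lower Bound for Influence Above 1

In this section, we prove Theorem 1.4. Let $K\ge1$ be the absolute constant in (7) below. Let $m$ be the least multiple of 20 with $m\ge4K/\gamma$, and let $k=\lfloor d/m\rfloor$. By taking $C$ large, we ensure that $k=\Theta(\gamma d)$ and that $k$ exceeds any required constant. The notation $o(1)$ refers to $k\to\infty$.

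We assume $d=km$. Any leftover bits can be made uniform and independent, and ignored by the function. Split the coordinates into $k$ blocks of size $m$, and let $z(x)\in[0,1]^k$ list the fractions of ones in the blocks. With $\rho(z,z')=\|z-z'\|_1/k$, we have
$$d\cdot\rho(z(x),z(y))\le|x-y|. \tag{6}$$
Equality holds if, in every block, one of $x,y$ dominates the other.

**The base distribution.** For $0\le s<m$, let $\bar p(s)$ be the point of $[1/4,3/4]$ nearest to $(s+1)/(m+1)$. Consider the permutation-invariant distribution on $\{0,1\}^m$ in which a bit is 1 with probability $\bar p(s)$ when the other bits contain $s$ ones. The probability $h(s)$ of Hamming weight $s$ is determined by
$$\frac{h(s+1)}{h(s)}=\frac{m-s}{s+1}\cdot\frac{\bar p(s)}{1-\bar p(s)}.$$
This ratio is at least 1 for $s<m/4$, equal to 1 for $m/4\le s<3m/4$, and at most 1 afterwards. Hence $h(s)\ge1/(m+1)$ for $m/4\le s\le3m/4$. Also, $h(s)=h(m-s)$. Let $\nu$ be the product of $k$ such blocks.

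**Anchors.** An *anchor* is a point $a\in\{1/4,3/4\}^k$. Define
$$\Psi_a(z)=16k\big(1-10^4\|z-a\|_2^2/k\big)_+^3,\qquad B_a=\{x:\Psi_a(z(x))>0\}.$$
By Cauchy–Schwarz, $\rho(z,a)\le0.01$ on the support of $\Psi_a$. Let $\mu_a$ be the distribution on $B_a$ proportional to $\nu(x)e^{\Psi_a(z(x))}$. By the symmetry of $h$, its normalizing constant $Z$ does not depend on $a$.

Under $\nu$, each $z_l(x)$ is within $1/200$ of $a_l$ with probability at least $(\lfloor m/200\rfloor+1)/(m+1)\ge1/200$. If this happens in every block, then $\Psi_a\ge16k(3/4)^3=6.75k$. So $Z\ge(e^{6.75}/200)^k\ge2^k$.

For a list of anchors, let $\bar\mu$ be the uniform mixture of the $\mu_a$. Let $\Psi=\sum_a\Psi_a$, and let $\mu$ be the distribution on $\{0,1\}^d$ proportional to $\nu(x)e^{\Psi(z(x))}$. Call the list *separated* if its pairwise $\rho$-distances are at least $0.12$. In that case the functions $\Psi_a$ have disjoint supports, the union of the sets $B_a$ has $\mu$-measure at least $1-2^{-k}$, and $\mu$ conditioned on this union is $\bar\mu$.

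The function $t\mapsto(1-t)_+^3$ has bounded, continuous first and second derivatives on $[0,\infty)$. So, by the chain rule, there is an absolute constant $K$ such that for every separated list and every $z\in[0,1]^k$,
$$|\partial_l\Psi(z)|\le K,\qquad|\partial_l\partial_{l'}\Psi(z)|\le K\big(\mathbf 1_{l=l'}+1/k\big). \tag{7}$$
Claim 4.1, at the end of the section, deduces that $\mu$ belongs to the class in Theorem 1.4.

*Proof of Theorem 1.4.* Let $N=\lceil e^{k/10^4}\rceil$. Independently for $t=1,\dots,N$, choose a uniform anchor $a_t^+$. Obtain its *partner* $a_t^-$ by switching each coordinate independently, with probability $1/2$ in a *positive* instance and $1/4$ in a *negative* instance. These $2N$ anchors define $\mu$ and $\bar\mu$. The input function is $f(x)=d\cdot F(z(x))$, where
$$F(z)=\sum_{t=1}^N\Big[\big(0.1-\rho(z,a_t^+)\big)_+-\big(0.1-\rho(z,a_t^-)\big)_+\Big].$$
It is integer-valued because 20 divides $m$.

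We use Hoeffding's inequality [12] in the following form. An average of $k$ independent variables, each confined to an interval of length $1/2$, deviates from its mean by $\lambda$ in a given direction with probability at most $e^{-8\lambda^2k}$.

Call a positive instance *typical* if all distances between anchors are at least $0.2$. Call a negative instance typical if partners are at distance between $0.12$ and $0.13$, and all other distances are at least $0.2$. The expected distance is $1/8$ for partners in a negative instance and $1/4$ for all other pairs. So an instance fails to be typical with probability at most $2N^2e^{-k/50}+2Ne^{-k/5000}=o(1)$. Typical instances have separated anchors.

*Typical positive instances are Lipschitz.* At every point, at most one anchor contributes to $F$. If distinct anchors $a,a'$ contribute at $z,z'$, then
$$|F(z)-F(z')|\le0.2-\rho(z,a)-\rho(z',a')\le\rho(z,z').$$
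Otherwise, the term of a single anchor gives both values, and the same bound holds. By (6), $f$ is Lipschitz.

*Typical negative instances are far.* Fix $t$. If $x\in B_{a_t^+}$, then $z(x)$ is within $0.01$ of $a_t^+$ and at least $0.11$ from every other anchor. So $f\ge0.09d$ on $B_{a_t^+}$. Likewise, $f\le-0.09d$ on $B_{a_t^-}$.

Draw $x\sim\mu_{a_t^+}$. In each block where the partners differ, change the Hamming weight from $s$ to $m-s$ by flipping a uniformly random set of $|m-2s|$ bits that hold the majority value. By permutation invariance and the symmetry of $h$, the resulting point $y$ has distribution $\mu_{a_t^-}$. Equality holds in (6), so $|x-y|\le0.15d$, whereas $f(x)-f(y)\ge0.18d$.

The pair $\{x,y\}$ is thus always violated, and every Lipschitz $g$ satisfies
$$\mu_{a_t^+}(g\ne f)+\mu_{a_t^-}(g\ne f)\ge1.$$
Averaging over $t$ gives $\mu(g\ne f)\ge(1-2^{-k})/2\ge1/3$.

*The two cases are indistinguishable.* Suppose a tester uses at most $Q\le N^{1/3}$ samples and queries. We may assume that it draws $Q$ samples at the start and never makes more than $Q$ queries. On a typical instance, replacing $\mu$ by $\bar\mu$ changes its acceptance probability by at most $Q2^{-k}=o(1)$. So, with samples from $\bar\mu$, it accepts a random positive instance with probability at least $2/3-o(1)$, and a random negative instance with probability at most $1/3+o(1)$.

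Generate each sample by first choosing an index $t$ and a sign. The $Q$ indices are distinct except with probability $Q^2/N=o(1)$. Fix distinct indices and their signs, and call the corresponding anchors *used*. In both cases, the used anchors are independent and uniform. Let $f_0$ be defined like $f$, but with only the terms of the used anchors. The run of the tester with oracle $f_0$ has the same distribution in the two cases.

Condition on the used anchors, the samples and the tester's coins. This fixes the queries of that run. Each unused anchor $a$ still has independent coordinates, and each coordinate takes either value with probability at least $1/4$. Since $|z_l-1/4|+|z_l-3/4|\ge1/2$, every fixed $z$ satisfies $\mathbb E\,\rho(z,a)\ge1/8$. Hence $\Pr[\rho(z,a)<0.1]\le e^{-k/200}$.

It follows that $f$ and $f_0$ agree on all these queries, except with probability $2NQe^{-k/200}=o(1)$. When they agree, the runs with oracles $f$ and $f_0$ coincide. So the acceptance probabilities in the two cases differ by $o(1)$, a contradiction. Every tester therefore uses more than $N^{1/3}=2^{\Omega(\gamma d)}$ samples and queries. □

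It remains to check the influence and balance of the hard distributions.

**Claim 4.1.** *For a separated list of anchors, $\mu$ is $1/5$-balanced and has influence at most $1+\gamma$.*

*Proof.* Let $\theta_j(x)$ be the change in $\Psi(z(x))$ when $x_j$ goes from 0 to 1. Let $n_j(x)$ count the ones among the other bits in the block of $j$. Then
$$p_j(x)=G\big(\bar p(n_j(x)),\theta_j(x)\big),\qquad\text{where }G(p,\theta)=\frac{pe^\theta}{1-p+pe^\theta}.$$
By (7), $|\theta_j(x)|\le K/m\le1/4$. So the odds $p_j/(1-p_j)$ lie between $e^{-1/4}/3>1/4$ and $3e^{1/4}<4$. This proves balance.

Now flip a bit $i\ne j$. Let $\chi=1$ if $i$ and $j$ share a block, and $\chi=0$ otherwise. Then $\bar p(n_j)$ changes by at most $\chi/m$. By (7), $\theta_j$ changes by at most $K(\chi+1/k)/m^2$. Since $|\partial_pG|\le e^{|\theta|}$ and $|\partial_\theta G|\le1/4$,
$$|p_j(x)-p_j(x^i)|\le\frac{e^{K/m}\chi}m+\frac{K(\chi+1/k)}{4m^2}.$$
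Summing over $j\ne i$ gives at most $e^{K/m}+K/(2m)\le e^{\gamma/4}+\gamma/8\le1+\gamma$. □
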